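# Counter Braids: The Limits of Degree Distribution Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—One layer of Counter Braids records a non-negative vector with $n\epsilon$ non-zero entries in $\beta n$ sparse sums, and recovers it by message passing. Lu, Montanari and Prabhakar gave degree distributions with $\beta\approx2.08\,\epsilon\log(1/\epsilon)$ and with $\beta=\sqrt\epsilon$, and left lower bounds open. We study the best rate that any degree distribution attains under density evolution in the uncoupled random graph ensembles they considered.**

The rate $\sqrt\epsilon$ is not optimal for any $\epsilon\in(0,1)$. Within these ensembles it is nevertheless optimal to all orders in $1-\epsilon$. As $\epsilon\to1$, the largest possible improvement is $\exp(-\Theta(1/(1-\epsilon)))$. When the counter degrees are Poisson, as they are under uniform hashing, it is $\exp\big(-\exp\frac{\pi^2+o(1)}{4(1-\epsilon)}\big)$. As $\epsilon\to0$, we determine the optimal rate of both families up to $O(\epsilon)$, and show that neither improves the constant $2.08$.

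## I. Introduction

Counter Braids [2] is an architecture for measuring the sizes of many network flows in a small memory. In each layer a sparse bipartite graph joins flows to counters, and a counter holds the sum of its flows. The decoder passes messages along the edges, refining upper and lower bounds on the flow sizes in turn. The number of counters per flow is called the *d-rate*.

Lu, Montanari and Prabhakar [1] analyzed this decoder on random graphs with prescribed degree distributions. Suppose that a fraction $\epsilon$ of the flows exceeds the minimum size. For the sparse regime they obtained the d-rate $\kappa_*\epsilon\log(1/\epsilon)+O(\epsilon)$, where $\kappa_*=1/(\log2)^2\approx2.08$. For the dense regime they obtained $\sqrt\epsilon$ from capacity-achieving erasure codes [4]. They listed lower bounds as an open problem.

On the erasure channel, optimizing degree distributions closes the entire gap to capacity. We ask how much the same optimization can add to these two bounds.

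### A. Comparison with Earlier Work

Gaussian matrices with $L_1$ minimization need a d-rate asymptotic to $2\epsilon\log(1/\epsilon)$ [3]. Our results show that no degree distribution closes the gap between $\kappa_*$ and $2$.

The closest later work is by Rosnes and Graell i Amat [6]. They study ensembles with regular flow degrees and Poisson counter degrees, derive their potential and area thresholds, and find numerically that spatial coupling improves message passing. We know of no earlier lower bound that matches either rate of [1] over all degree distributions.

Several of our tools are classical:

- Expressing a rate as an area under a density evolution curve is standard in coding theory [5].
- The optimization behind $\kappa_*$ is the one for Bloom filters [7].
- Linear maps have many increasing functional square roots [8].
- Rotating a monotone graph into a Lipschitz one is Minty's device [9].
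- Very small periodic fluctuations, governed by the Gamma function on a vertical line, are familiar from the analysis of algorithms [10].

**Remark.** Our lower bounds concern the ensembles of [1], defined below. They do not apply to arbitrary graphs, and in particular not to spatially coupled ones.

### B. Main Results

Let $\lambda(x)=\sum_{j\ge2}\lambda_jx^{j-1}$ and $\rho(x)=\sum_{k\ge1}\rho_kx^{k-1}$ be the edge-perspective degree distributions of flows and counters. We consider two families.

- In an *irregular ensemble*, $\lambda$ and $\rho$ are polynomials of arbitrary degree, and edge sockets are matched uniformly at random. The d-rate is $\int_0^1\rho\big/\int_0^1\lambda$.
- In a *Poisson ensemble*, $\lambda$ is a polynomial and each edge picks a uniformly random counter. Then $\rho(1-x)=e^{-\gamma x}$ for some $\gamma>0$, and the d-rate is $1/(\gamma\int_0^1\lambda)$.

Put $g(x)=\lambda(1-\rho(1-x))$. An ensemble *succeeds at* $\epsilon\in(0,1)$ if

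$$\epsilon\,g(g(x))<x\qquad\text{for all }x\in(0,1].\tag{1}$$

By [1, Theorems 3 and 7], this is the condition for the error probability to vanish when first $n$ and then the number of iterations tends to infinity. For bounded degrees, [1, Theorem 4] shows that the opposite order of limits gives the same threshold.

Let $\beta_{\rm irr}(\epsilon)$ and $\beta_{\rm Poi}(\epsilon)$ be the infimum of the d-rate over the irregular, respectively Poisson, ensembles that succeed at $\epsilon$. Throughout,

$$\theta=\log(1/\epsilon).$$

The first theorem treats the *sparse* regime.

**Theorem 1.** *As $\epsilon\to0$,*

$$\beta_{\rm irr}(\epsilon)=\kappa_*\,\epsilon\,\big(\theta-\log\theta+O(1)\big),\qquad \beta_{\rm Poi}(\epsilon)=\kappa_*\,\epsilon\,\big(\theta-\log\log\theta+O(1)\big).$$

In the *dense* regime the two families differ from $\sqrt\epsilon$ on very different scales.

**Theorem 2.** *For every $\epsilon\in(0,1)$ we have $\beta_{\rm irr}(\epsilon)\le\beta_{\rm Poi}(\epsilon)<\sqrt\epsilon$. As $\epsilon\to1$,*

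$$\sqrt\epsilon-\beta_{\rm irr}(\epsilon)=\exp\Big(-\Theta\Big(\frac1{1-\epsilon}\Big)\Big),$$

$$\sqrt\epsilon-\beta_{\rm Poi}(\epsilon)=\exp\Big(-\exp\Big(\frac{\pi^2}{4(1-\epsilon)}+O\Big(\log\frac1{1-\epsilon}\Big)\Big)\Big).$$

## II. Proof Overview

We first remove the normalization of $\lambda$, and then find coordinates in which (1) is linear. Section II-C states the four bounds from which the main results follow.

The letter $C$ denotes an absolute constant that may change from line to line. We write

$$h=\theta/2,\qquad q=e^h=\epsilon^{-1/2},\qquad\omega=\pi/h .$$

### A. Scaled Ensembles

**Lemma 1.** *Let $\lambda$ be a power series with non-negative coefficients, $\lambda(0)=0$ and $0<\int_0^1\lambda<\infty$. Let $\nu(x)=\mathbb Ee^{-Tx}$ for a positive random variable $T$, and put $g=\lambda(1-\nu)$. If*

$$g(g(x))\le q^2x\qquad\text{for all }x>0,\tag{2}$$

*then $\beta_{\rm irr}(\epsilon)\le\int_0^\infty\nu\big/\int_0^1\lambda$. If $\nu(x)=e^{-x}$, the same bound holds for $\beta_{\rm Poi}(\epsilon)$.*

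**Proof.** Replace $\lambda$ by a long partial sum, multiplied by a factor slightly below $1$. This makes (2) strict and changes $\int\lambda$ arbitrarily little.

Set $\gamma=\lambda(1)$. Use the flow distribution $\lambda/\gamma$ and the mixed Poisson counter distribution given by $\rho(1-x)=\nu(\gamma x)$. The map in (1) becomes $g(\gamma x)/\gamma$, so (1) holds, and the d-rate is at most the stated ratio.

To make $\rho$ a polynomial, move its mass on degrees above $K$ to degree $K$. This can only decrease $g$, and it adds at most $1/K$ to $\int\rho$. ■

### B. Notations

For the lower bounds, fix an ensemble that succeeds at $\epsilon$ and has d-rate $\beta$. We may exclude $\rho\equiv1$, for which $\beta\ge2$.

In the irregular case, put $b=1$ and $y(x)=1-\rho(1-x)$, continued as a constant for $x>1$. In the Poisson case, replace $\lambda$ by $\gamma\lambda$, and put $b=\infty$ and $y(x)=1-e^{-x}$.

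In both cases $g=\lambda\circ y$ satisfies (2). It is bounded, at most $b$, and strictly increasing on $[0,b]$. Letting $x\to0$ in (2) gives $g'(0)\le q$.

Let $w=y'$ on $[0,b]$ and $w=0$ beyond. Then $w$ is non-increasing, and it is convex on $[0,b]$. Substitution and integration by parts give

$$\int_0^1\lambda\le\rho_1+\int gw,\qquad\int_0^1\rho=\rho_1+\int xw\qquad\text{(irregular)},\tag{3}$$

$$1/\beta=\int gw,\qquad\int xw=1\qquad\text{(Poisson)}.\tag{4}$$

For $c\in\mathbb R$, let $P(c)$ be the unique solution $p$ of

$$g(e^{c-p/2})=q\,e^{c+p/2}.$$

The left side exceeds the right side exactly when $p<P(c)$. Also put

$$F(x)=\frac{g(x)}{qx}-1,\qquad\text{so that}\qquad F\big(e^{c-P(c)/2}\big)=e^{P(c)}-1.\tag{5}$$

**Lemma 2.** *The function $P$ is $2$-Lipschitz and satisfies $P(c)+P(c+h)\le0$. Consequently $P\le h$, that is, $g(x)\le x/\epsilon$.*

**Proof.** Since $g$ is monotone, both $c-P(c)/2$ and $c+P(c)/2$ are non-decreasing. This is the Lipschitz bound.

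Let $p=P(c)$ and $x=e^{c-p/2}$, so that $g(x)=e^{c+h+p/2}$. Then (2) reads $g(e^{c+h+p/2})\le qe^{c+h-p/2}$, which says that $P(c+h)\le-p$. Combining this with $P(c+h)\ge p-2h$ gives $p\le h$. ■

### C. Proof of Main Results

We prove two lower bounds.

**Theorem 3.** *For sufficiently large $\theta$,*

$$\beta_{\rm irr}\ge\kappa_*\epsilon(\theta-\log\theta-C),\qquad\beta_{\rm Poi}\ge\kappa_*\epsilon(\theta-\log\log\theta-C).$$

**Theorem 4.** *For sufficiently small $\theta$,*

$$\beta_{\rm irr}\ge\sqrt\epsilon\,\big(1-3\cdot2^{-1/(300\theta)}\big),\qquad\beta_{\rm Poi}\ge\sqrt\epsilon\,\Big(1-\exp\big(-\tfrac14\theta^2e^{\pi^2/(4\theta)}\big)\Big).$$

The corresponding constructions give the following upper bounds.

**Theorem 5.** *For sufficiently large $\theta$,*

$$\beta_{\rm irr}\le\kappa_*\epsilon(\theta-\log\theta+C),\qquad\beta_{\rm Poi}\le\kappa_*\epsilon(\theta-\log\log\theta+C).$$

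**Theorem 6.** *For every $\theta>0$,*

$$\beta_{\rm irr}\le\sqrt\epsilon\,\big(1-\tfrac1{800}e^{-4\pi^2/\theta}\big),\qquad\beta_{\rm Poi}\le\sqrt\epsilon\,\Big(1-\exp\big(-C(1+\theta^{-3/2})e^{\pi^2/(4\theta)}\big)\Big).$$

Theorems 3 and 5 give Theorem 1. Lemma 1 shows that $\beta_{\rm irr}\le\beta_{\rm Poi}$. Since $1/\theta=1/(1-\epsilon)+O(1)$ as $\epsilon\to1$, Theorems 4 and 6 give Theorem 2.

The double exponential has the following informal explanation. The rate $\sqrt\epsilon$ corresponds to $g(x)=qx$, or $P=0$. Lemma 2 also allows $P(c)=a\cos(\omega c+\varphi)$. With the right phase, this increases (4) by a relative amount of about $a|\Gamma(2+i\omega)|\approx ae^{-\pi\omega/2}$.

In a Poisson ensemble, however, $g$ is analytic and bounded on a fixed disc around $0$. The oscillation must therefore begin at some $x_*>0$. Starting it costs about $ax_*^2$, so we need $x_*\lesssim e^{-\pi\omega/4}$. A bounded analytic function of size $a$ on the positive axis can change on the scale $x_*$ only if $\log(1/a)\gtrsim x_*^{-1/2}$. Hence $\log\log(1/a)\approx\pi\omega/8$.

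Sections III and IV prove Theorems 3 and 4. Section V contains the constructions.

## III. Lower Bounds in the Sparse Regime

Let $\psi(a)=-a\log(1-e^{-a})$. Its maximum is $(\log2)^2\approx0.48$, and $\psi\le0.05$ outside $[0.01,10]$. We begin by bounding the contribution of one scale to $\int gw$.

**Lemma 3.** *Let $0<x\le b$ and $\xi=\epsilon g(x)$. Then $\xi\le x$ and $g(\xi)\le x$. If $R=\log(g(x)/x)>0$, then*

$$\int_\xi^xgw\le\frac1\epsilon\Big(\frac1R+\frac3{R^2}\Big)\,\xi\,y(x)\log\frac{y(x)}{y(\xi)}.$$

**Proof.** Lemma 2 gives $\xi\le x$. By (2), $g(g(\xi))\le g(x)$, and so $g(\xi)\le x$.

Let $J$ take the value $j$ with probability $\lambda_{j+1}y(x)^j/g(x)$. Put $t=\log(y(x)/y(\xi))$ and $Z=tJ$. Then $\mathbb Ee^{-Z}=g(\xi)/g(x)\le e^{-R}$, and

$$\int_\xi^xgw=g(x)y(x)\int_0^t\mathbb Ee^{-s(J+1)}\,ds\le g(x)y(x)\,t\;\mathbb E\min(1,1/Z).$$

It remains to use

$$\min(1,1/Z)\le R^{-1}+3R^{-2}e^{R-Z}.$$

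This is clear for $Z\ge R$. For $R/2\le Z\le R$ it follows from $1/Z-1/R\le2(R-Z)/R^2$. For $Z\le R/2$ it follows from $R^2\le3e^{R/2}$. ■

**Proof of Theorem 3, Poisson case.** Take $x=3\log\theta$ in Lemma 3. By Lemma 2, $\int_x^\infty gw=O(1/(\epsilon\theta^2))$. Also $\int_0^\xi gw\le x$. For the integral over $[\xi,x]$ there are three cases.

- If $\xi\le\theta^{-2}$, it is at most $g(x)\le1/(\epsilon\theta^2)$.
- If $\theta^{-2}<\xi<0.01$, then $R=\theta+\log(\xi/x)\sim\theta$ and $\psi(\xi)\le0.05$. The integral is at most $0.06/(\epsilon\theta)$.
- If $\xi\ge0.01$, then $R\ge\theta-\log\log\theta-C$. The integral is at most $(\log2)^2(R^{-1}+3R^{-2})/\epsilon$.

In each case (4) gives the claim. ■

An irregular ensemble may use many scales. We show that these must be so far apart that each counter degree serves essentially only one of them.

**Proof of Theorem 3, irregular case.** Let

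$$B=\frac1{4\epsilon\theta},\qquad R=\log B,\qquad S=\{x\in(0,1]:g(x)\ge Bx\}.$$

The set $S$ is compact because $g'(0)\le q<B$, and $1\notin S$. Let $x_1=\max S$, and let $x_{l+1}$ be the largest point of $S\cap(0,x_l/\theta^2]$, for as long as these points exist.

We have $g(x_{l+1})<x_l$. Otherwise

$$Bx_l\le g(x_l)\le g(g(x_{l+1}))\le x_l/(\epsilon\theta^2),$$

which is false for $\theta>4$. Hence $x_{l+1}<x_l/B$. By maximality, $g(x_l)=Bx_l$ for every $l$.

Put $\xi_l=\epsilon g(x_l)=x_l/(4\theta)$ and $U=\bigcup_l[x_l/\theta^2,x_l]$. Outside $U$ we have $g(x)\le Bx$. On $[x_l/\theta^2,\xi_l]$ we have $g(x)\le x_l\le\theta^2x$. On $[\xi_l,x_l]$ we use Lemma 3, together with Jensen's inequality in the form

$$y(1)\log\frac{y(1)}{y(\xi)}\le-\sum_{k\ge2}\rho_k\log\big(1-e^{-(k-1)\xi}\big).$$

Let $X_k$ have density $k(k-1)x(1-x)^{k-2}$ on $[0,1]$. Since $B\le1/(4\epsilon R)$, (3) yields

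$$\int_0^1\lambda\le\theta^2\int_0^1\rho+\frac1\epsilon\Big(\frac1R+\frac3{R^2}\Big)\sum_{k\ge2}\frac{\rho_k}k\Psi_k,\tag{6}$$

where

$$\Psi_k=\frac k{k-1}\sum_l\psi\big((k-1)\xi_l\big)+\frac14\,\mathbb P(X_k\notin U).$$

Consecutive numbers $(k-1)\xi_l$ differ by a factor of at least $B$. At most one lies in $(B^{-1/2},B^{1/2})$, and the others contribute $O(B^{-1/3})$ in total.

If none lies in $[0.01,10]$, then $\Psi_k\le0.35+o(1)$. If one does, then $k\ge0.01/\epsilon$, and $U$ contains $\big[\frac{40}{\theta(k-1)},\frac{\theta}{25(k-1)}\big]$. The density of $X_k$ is at most $k^2x$ and its mean is $2/(k+1)$, so $\mathbb P(X_k\notin U)=O(1/\theta)$.

In both cases $\Psi_k\le(\log2)^2+O(1/\theta)$. Dividing (6) by $\int\rho=\sum_k\rho_k/k$ gives $\beta\ge\kappa_*\epsilon(R-C)$, and $R=\theta-\log(4\theta)$. ■

## IV. Lower Bounds in the Dense Regime

In this section $h$ is sufficiently small. The gain over $g(x)=qx$ is measured by

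$$I=\int\big(g(x)/q-x\big)w(x)\,dx .$$

Let $v(c,p)=e^{2c}w(e^{c-p/2})$. The coordinates $(x,u)=(e^{c-p/2},qe^{c+p/2})$ have area element $qe^{2c}\,dc\,dp$, so $I=\int\!\int_0^{P(c)}v(c,p)\,dp\,dc$.

For $p>0$ put $A_p=\{P>p\}$ and $B_p=\{P<-p\}$. Then

$$I=\int_0^\infty I_p\,dp,\qquad I_p=\int_{A_p}v(c,p)\,dc-\int_{B_p}v(c,-p)\,dc .$$

By Lemma 2, $A_p\pm h\subseteq B_p$. Pairing a point of $A_p$ with its left neighbor produces

$$D(c,p)=v(c,p)-v(c-h,-p)=e^{2c}\big[w(e^{c-p/2})-e^{-2h}w(e^{c-h+p/2})\big].$$

We shall use the Schwarz lemma in the following form. If $f$ is analytic on the unit disc and vanishes at distinct points $z_j$, then

$$|f(z)|\le\sup|f|\cdot\prod_j\Big|\frac{z-z_j}{1-\bar z_jz}\Big|.\tag{7}$$

### A. Proof of Theorem 4 for Irregular Ensembles

The next lemma applies to both families. It says that only exponentially small levels $p$ can produce a net gain.

**Lemma 4.** *Let $p_*=3\cdot2^{-1/(600h)}$. If $p_*\le p_1\le h/4$, then $\int_{p_1}^\infty I_p\,dp\le0$.*

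**Proof.** Let $E_p=B_p\setminus(A_p-h)$, so that

$$I_p=\int_{A_p}D(c,p)\,dc-\int_{E_p}v(c,-p)\,dc .$$

Given $c$, write $w_-=w(e^{c-3h/4})$ and $w_+=w(e^{c-h/4})$. Since $w$ is non-increasing,

$$D(c,p)\le2he^{2c}w_-\qquad(0\le p\le h).\tag{8}$$

Call $c$ *steep* if $w_+\le e^{-7h}w_-$.

*Steep points.* For $p\le h/2$ we have

$$D(c,p)\le e^{2c}(w_+-e^{-2h}w_-)\le-4he^{2c}w_- .$$

The interval $[p_1,h/2]$ has length at least $h/4$, and $P\le h$. Together with (8), this gives $\int_{p_1}^{P(c)}D(c,p)\,dp\le0$ whenever $P(c)>p_1$. The total contribution of steep points is therefore non-positive.

*Other points.* Fix $p\ge p_1$ and a point $c\in A_p$ that is not steep. Then $w_+>0$, so $x_0=e^{c-h/4}\le b$. By convexity, $w(x)\ge w_+\big(1-15(x/x_0-1)\big)$ on $[x_0,b]$. Hence

$$w(x)\ge w_+/2\qquad\text{for }x\le\min\big(b,\tfrac{31}{30}x_0\big).\tag{9}$$

Let $j$ be the least odd positive integer with $c+(j+1)h\notin A_p$. It exists because $g$ is bounded. The point $c'=c+jh$ lies in $E_p$. Since $c'-h\in A_p$ and $g\le b$, we also have $e^{c'+p/2}\le b$.

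Put $r=1/200$. We claim that $jh\le5r$. Suppose otherwise, so that $(1+4r)x_0<b$.

On the complex disc $|z-(1+r)x_0|\le rx_0$ we have $|w(z)|\le w_+$. Indeed, $|1-z|\le1-x_0$ in the irregular case, and $\operatorname{Re}z\ge x_0$ in the Poisson case. By (9),

$$|y(z)|\le y(x_0)+2rx_0w_+\le y\big((1+4r)x_0\big).$$

The coefficients of $\lambda$ are non-negative, so $|g(z)|\le g((1+4r)x_0)\le q^2(1+4r)x_0$. Thus $|F|\le3$ on the disc.

The sign of $P$ alternates along $c,c+h,\dots,c'$. By (5), $F$ has at least $r/(3h)$ zeros in the concentric disc of radius $rx_0/4$, and exceeds $p$ at some point of that smaller disc. After rescaling, each factor in (7) is below $1/2$. Hence $p<3\cdot2^{-r/(3h)}=p_*$, a contradiction. This proves the claim.

It follows that (9) applies at $e^{c'+p/2}$, which gives $v(c',-p)\ge e^{2c}w_+/2$. By (8), $D(c,p)\le6h\,v(c',-p)$. There are at most $5r/h$ possible shifts $j$. The non-steep points of $A_p$ therefore contribute at most $30r\int_{E_p}v(c,-p)\,dc$, and $30r<1$. ■

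Since $\int v(c,p)\,dc=e^p\int xw$, Lemma 4 gives $I\le(e^{p_*}-1)\int xw$. Equivalently, $\int gw\le qe^{p_*}\int xw$. By (3),

$$\beta\ge\sqrt\epsilon\,e^{-p_*}\ge\sqrt\epsilon\,(1-p_*).\qquad■$$

### B. Proof of Theorem 4 for Poisson Ensembles

Now $w(x)=e^{-x}$ and $1/\beta=q(1+I)$. Define

$$x_*=e^{c_*}=h^{-2}e^{-\pi\omega/4},\qquad N=h/\sqrt{x_*}=\tfrac14\theta^2e^{\pi^2/(4\theta)} .$$

It suffices to prove $I\le e^{-N}$, and we may assume $I>0$.

For $|z|\le1/2$ we have $|1-e^{-z}|\le1-e^{-2}$, so $|g(z)|\le g(2)\le2q^2$. Since $g(0)=0$ and $g'(0)\le q$,

$$|F(z)|\le6\quad\text{for }|z|\le\tfrac12,\qquad F(0)\le0.\tag{10}$$

Let $W(c)=v(c,0)=\exp(2c-e^c)$ and $\mu(c)=\sum_{j\ge1}(-1)^{j-1}W(c+jh)$.

**Lemma 5.** *We have $\mu(c)=(\frac12+O(h))W(c)$ for $c_*-h\le c\le\log4$, and $\mu(c)\ge0$ for $c\ge\log4$.*

**Proof.** The second statement holds because $W$ is decreasing there.

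For the first we use Lindelöf's summation method. Integrate $W(z)/\sin\omega(z-c)$ around the half-strip $\operatorname{Re}z\ge c+h/2$, $|\operatorname{Im}z|\le\tau_0$, where $\tau_0=\pi/2-h$. On each horizontal side, the integral of $|W|$ is at most $1/\sin^2h$, and the denominator has modulus at least $\sinh\omega\tau_0$. The residue theorem gives

$$\mu(c)=\frac1{2h}\int_{-\tau_0}^{\tau_0}\frac{W(c+h/2+i\tau)}{\cosh\omega\tau}\,d\tau+O\big(h^{-3}e^{-\pi\omega/2}\big).$$

The numerator is $W(c)(1+O(h+|\tau|))$, and $\int_{\mathbb R}d\tau/\cosh\omega\tau=h$. The last term is $O(hx_*^2)=O(hW(c))$. ■

Fix $0<p\le h^2$, and let $A'=A_p\cap[c_*+h,\infty)$ and $B'=B_p\cap[c_*,\infty)$. Join each $c\in A'$ to the two points $c\pm h\in B'$.

We call the connected components of $A'\cup B'$ *runs*. A run is a finite progression $s,s+h,\dots,t$ that alternates between $B'$ and $A'$, with both ends in $B'$. It may be a single point. Its *value* is the sum of $v(c,p)$ over its points in $A'$, minus the sum of $v(c,-p)$ over its points in $B'$.

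**Lemma 6.** *Every run has value at most $0$. A run with $s\le0$ has value at most $-x_*^2/10$.*

**Proof.** Suppose $e^s\ge4$. At each point $c\in A'$ of the run,

$$e^{c-p/2}-e^{c-h+p/2}\ge4(h-p)\ge2h .$$

Hence $D(c,p)\le0$, and the value is negative.

Suppose $e^s<4$. Since $|v(c,\pm p)-W(c)|\le p\exp(3c-e^c/2)$, the value equals

$$-\mu(s-h)-\mu(t)+O\big(ph^{-1}\min(1,e^{3t})\big).$$

We show that the error term is negligible in each of three cases.

- If $e^t\le4$, it is $O(hW(t))$.
- If $s\ge-8$, it is $O(hW(s))$.
- Otherwise the run crosses $[-8,-7]$. Then $F$ has at least $1/h-2$ zeros in $[e^{-8},e^{-7}]$, and exceeds $p$ somewhere in that interval. Apply (7) on the disc in (10). Each factor is at most $e^{-6}$, so $p=O(e^{-6/h})$. Since $x_*^2\ge e^{-\pi^2/(2h)}$ and $\pi^2/2<6$, the error is $o(x_*^2)=o(W(s))$.

By Lemma 5, the value is at most $-(\frac12-o(1))W(s)$ in every case. Finally, $W(s)\ge x_*^2/e$ when $c_*\le s\le0$. ■

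We next deduce that $F$ is small on average. Let $J\subseteq[c_*+h,0]$ be an interval of length $h$. It meets almost every progression of step $h$ exactly once. Each of its points with $|P|>p$ lies in a run with $s\le0$. Lemma 4 with $p_1=h^2$ and Lemma 6 therefore give

$$0<I\le\int_{-\infty}^{c_*+h}e^{2c}\max(P,0)\,dc-\frac{x_*^2}{10}\int_J\min(|P|,h^2)\,dc.\tag{11}$$

Put

$$\delta=x_*\max_{[0,2x_*]}|F'| .$$

By (10), $\delta=O(x_*)$. By (11), $F$ is positive somewhere in $[0,2x_*]$, and by (10) it then has a zero there. Hence $|F|\le2\delta$ on that interval, and $|P(c)|\le3\delta$ for $c\le c_*+2h$. Returning to (11), we obtain

$$I\le2\delta x_*^2,\qquad\int_J\min(|P|,h^2)\,dc\le20\delta .\tag{12}$$

The second bound now holds for every interval $J\subseteq(-\infty,0]$ of length $h$. Since $P$ is $2$-Lipschitz and $\delta=o(h^4)$, it forces $|P|<h^2$ on $(-\infty,0]$. By (5),

$$\int_{u/2}^{u}|F(x)|\,\frac{dx}x\le C\delta/h\qquad(0<u\le\tfrac12).$$

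Summing over dyadic intervals, we find that $G(t)=F(t^2)$ satisfies

$$\int_{-\tau}^\tau|G(t)|\,dt\le C\tau\delta/h\qquad(0<\tau\le\tfrac12).\tag{13}$$

Suppose, for a contradiction, that $\delta\ge e^{-N}$. Let $z=e^{i\phi}/N$ with $0<\phi<\pi$, and consider harmonic measure from $z$ in the upper half-disc of radius $1/2$.

The arc has measure $\eta=O(1/N)$, and $|G|\le6$ there. On the diameter the measure is dominated by the Poisson kernel of the half-plane. That kernel is at most $N/\sin\phi$ everywhere, and at most $4/(Nt^2)$ for $|t|\ge2/N$. By (13), the integral of $|G|$ over the diameter against harmonic measure is at most $C\delta/(h\sin\phi)$.

Subharmonicity of $\log|G|$ and Jensen's inequality give

$$\log|G(z)|\le\eta\log6+(1-\eta)\log\frac{C\delta}{h\sin\phi}\le\log\frac{\delta}{h\sin\phi}+C,$$

where we used $\eta\log(1/\delta)=O(1)$. By symmetry the same bound, with $|\sin\phi|$, holds on the lower half-circle. Since $\log|\sin\phi|$ is integrable, a second use of subharmonicity gives $|G|\le C\delta/h$ on $|t|\le1/(2N)$.

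Thus $|F|\le C\delta/h$ on the disc of radius $1/(4N^2)=x_*/(4h^2)$. Cauchy's estimate yields $|F'|\le Ch\delta/x_*$ on $[0,2x_*]$. This says $\delta\le Ch\delta$, which is impossible for small $h$.

Therefore $\delta<e^{-N}$, and (12) gives $I\le e^{-N}$. ■

## V. Ensemble Optimization

### A. Proof of Theorem 5

We apply Lemma 1 with $\lambda(y)=\gamma y^j$ and $\gamma=(\log2)/\epsilon$. Here $j$ is the least integer with $\gamma2^{-j}\le M$, for a parameter $M\in[1,\theta]$. We shall choose $\nu$ with $\nu(x)\ge e^{-x}$. The resulting d-rate is

$$\frac{j+1}\gamma\int_0^\infty\nu=\kappa_*\epsilon\,\big(\theta-\log M+O(1)\big)\int_0^\infty\nu .\tag{14}$$

Condition (2) is automatic for $x\ge\log2$. It also holds for $x\le1/4$, where $g(x)\le M(2x)^j\le x$.

Otherwise write $x=(1-s)\log2$ with $0<s<2/3$. From $2-2^s\le2^{-s}$ we get $g(x)\le M2^{-sj}$. Since $\epsilon g(g(x))=(1-\nu(g(x)))^j\log2$ and $e^{-2s}\le1-s$, it is enough that

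$$j\,\nu(M2^{-sj})\ge2s.\tag{15}$$

For Poisson ensembles take $\nu(x)=e^{-x}$ and $M=\frac12\log\theta$. The left side of (15) is then at least $j/\sqrt\theta\ge2$.

For irregular ensembles we add a few counters of smaller degree. Take $K=\lfloor\log_2\theta\rfloor$, $M=2^K$, $\eta=2e/j^2$ and

$$\nu(x)=(1-K\eta)e^{-x}+\eta\sum_{l=1}^Ke^{-x/2^l}.$$

Then $\int\nu=1+O(1/\theta)$. If $sj<K$, at least $sj$ terms of the sum are at least $1/e$ at $x=M2^{-sj}$, which gives (15). If $sj\ge K$, the left side of (15) is at least $j/e$.

In both cases (14) gives the stated rate. ■

### B. Proof of Theorem 6 for Irregular Ensembles

Both dense constructions stay below an oscillating square root of $x\mapsto q^2x$.

**Lemma 7.** *Let $0\le a\omega<2$ and $\varphi\in\mathbb R$. Suppose that*

$$0<g(x)\le qx\exp\big(a\cos(\omega\log x+\varphi)-\omega a^2/2\big)\qquad\text{for all }x>0.$$

*Then (2) holds.*

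**Proof.** Let $P_0(c)=a\cos(\omega c+\varphi)$. Since $|P_0'|<2$, the rule $g_0(e^{c-P_0(c)/2})=qe^{c+P_0(c)/2}$ defines an increasing bijection of $(0,\infty)$. Since $P_0(c+h)=-P_0(c)$, we have $g_0(g_0(x))=q^2x$.

At $x=e^{c-P_0(c)/2}$ we have $g_0(x)=qxe^{P_0(c)}$ and $|c-\log x|\le a/2$. Hence $P_0(c)\ge P_0(\log x)-\omega a^2/2$, so $g\le g_0$. It follows that $g\circ g\le g_0\circ g_0$. ■

We also use the bound

$$|\Gamma(1+it)|^2=\frac{\pi t}{\sinh\pi t}\ge e^{-\pi t}\qquad(t>0).\tag{16}$$

Let $\alpha=e^{-\pi\omega}/400$, and set

$$\Phi(x)=\sqrt{qx}\,\big[1-\omega\alpha^2+\alpha\cos(\omega\log x+\varphi)\big],\qquad\nu=e^{-\Phi},\qquad\lambda(y)=\log^2(1-y).$$

Then $\lambda$ has non-negative coefficients and $\int_0^1\lambda=2$. Moreover $g=\Phi^2$ satisfies Lemma 7 with $a=2\alpha$.

To see that $\nu$ has the form required by Lemma 1, use the identity

$$x^z=\frac z{\Gamma(1-z)}\int_0^\infty(1-e^{-tx})\,t^{-1-z}\,dt\qquad(0<\operatorname{Re}z<1).$$

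The modulus of the prefactor at $z=\frac12+i\omega$, divided by its value at $z=\frac12$, is

$$\sqrt{(1+4\omega^2)\cosh\pi\omega}\le2e^{\pi\omega}.$$

Since $2\alpha e^{\pi\omega}<1-\omega\alpha^2$, we obtain $\Phi(x)=\int(1-e^{-tx})\,m(t)\,dt$ with $m\ge0$. For such a $\Phi$, the function $e^{-\Phi}$ is the Laplace transform of a probability law on $[0,\infty)$ [11, Section XIII.7]. This law has no atom at $0$, because $\Phi(x)\to\infty$.

Now substitute $t=\sqrt{qx}$. Then $\Phi=t(1+\eta(t))$, where

$$\eta(t)=\alpha\cos(2\omega\log t+\varphi')-\omega\alpha^2$$

and the phase $\varphi'$ is at our disposal. As $|\eta|\le2\alpha$, we have $e^{-t\eta}\le1-t\eta+2\alpha^2t^2e^{t/2}$. With the best phase, Lemma 1 gives

$$q\,\beta_{\rm irr}\le\int_0^\infty te^{-t(1+\eta(t))}\,dt\le1-\alpha|\Gamma(3+2i\omega)|+(2\omega+192)\alpha^2 .$$

By (16), $|\Gamma(3+2i\omega)|\ge(1+\omega)e^{-\pi\omega}=400(1+\omega)\alpha$. The right side is therefore at most $1-200\alpha^2=1-e^{-4\pi^2/\theta}/800$. ■

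### C. Proof of Theorem 6 for Poisson Ensembles

Here the oscillation must be carried by $\lambda$. We approximate it from below by a function that is band-limited in $\sqrt x$.

Let $\Omega=1+\omega$ and $f(t)=\cos(2\omega\log|t|+\varphi)$. Fix an even real Schwartz function $k$ whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$.

The moments of $k$ of positive order vanish, and $|f^{(l)}(t)|\le C\Omega^l|t|^{-l}$ for $l\le6$. Taylor expansion gives

$$|f*k-f|\le C\Omega^6(1+t^2)^{-3},\qquad|(f*k)'|\le C\Omega(1+|t|)^{-1}.$$

The convolution $m=(1+t^2)^{-3}*k^2$ is comparable to $(1+t^2)^{-3}$, and $|m'|\le Cm$. For a suitable constant, $f_1=f*k-C\Omega^6m$ therefore satisfies

$$0\le f-f_1\le C\Omega^6(1+t^2)^{-3},\qquad|f_1|+|tf_1'|\le C\Omega^6\tag{17}$$

for real $t\ne0$. The function $f_1$ is even and its spectrum lies in $[-2,2]$. It thus extends to an entire function of exponential type at most $2$.

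Let $N=C\Omega^{3/2}e^{\pi\omega/8}$ with $C$ large, and define the entire function

$$H(x)=xf_1(N\sqrt x).$$

By (17), $H(x)\le x\cos(\omega\log x+\varphi')$ for $x>0$, where $\varphi'=\varphi+2\omega\log N$. With the best phase, (16) and (17) give

$$\int_0^\infty H(x)e^{-x}\,dx\ge|\Gamma(2+i\omega)|-C\Omega^6N^{-4}\ge\tfrac12e^{-\pi\omega/2}.\tag{18}$$

We next bound the coefficients in $H(-\log(1-y))=\sum_{j\ge1}H_jy^j$. An entire function of type at most $2$ that is bounded by $M$ on the real line is bounded by $Me^{2|\operatorname{Im}t|}$ everywhere [12, Chapter 6]. We apply this to $H'(x)=f_1(t)+tf_1'(t)/2$, where $t=N\sqrt x$.

On the half-strip $\operatorname{Re}x\ge-2$, $|\operatorname{Im}x|\le3$ we have $|\operatorname{Im}\sqrt x|\le2$. Hence $|H'|\le C\Omega^6e^{4N}\le e^{CN}$ there. By Cauchy's estimate, $|H'|+|H''|\le e^{CN}$ at every point $x=-\log(1-y)$ with $|y|<1$.

The second derivative of $H(-\log(1-y))$ in $y$ is $(H'+H'')/(1-y)^2$. The mean of $|1-y|^{-2}$ on the circle $|y|=1-1/j$ is at most $j$. Cauchy's formula on that circle, together with $H_1=H'(0)$, gives

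$$|H_j|\le e^{CN}/j\qquad(j\ge1).\tag{19}$$

Finally let $a=e^{-C_1N}$, and set

$$\lambda(y)=q\big[(1-\omega a^2/2)\,x+aH(x)\big],\qquad x=-\log(1-y)=\sum_{j\ge1}y^j/j .$$

If the absolute constant $C_1$ is large enough, then $\omega a\le\frac12e^{-\pi\omega/2}$, and (19) makes every coefficient of $y^j$, $j\ge1$, positive. With $\nu(x)=e^{-x}$, the function $g$ satisfies Lemma 7. By (18),

$$\int_0^1\lambda\ge q\Big(1-\frac{\omega a^2}2+\frac a2e^{-\pi\omega/2}\Big)\ge q\Big(1+\frac a4e^{-\pi\omega/2}\Big)\ge q\big(1+e^{-CN}\big).$$

Since $\pi\omega/8=\pi^2/(4\theta)$, Lemma 1 completes the proof. ■

## VI. Conclusion

Within the uncoupled ensembles of [1], both of its rates can be improved, but only in lower-order terms. As $\epsilon\to0$, optimizing the degrees saves $\kappa_*\epsilon\log\log(1/\epsilon)+O(\epsilon)$ and leaves the leading constant unchanged. As $\epsilon\to1$, the saving over $\sqrt\epsilon$ is positive but exponentially small, and it is doubly exponentially small with Poisson counters. Any larger gain must come from more structured graphs or from a different decoder.

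For irregular ensembles we have determined the order of the exponent in Theorem 2, but not its constant. That constant remains open, as do the exact optimal rates at a fixed $\epsilon$.
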